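# Calibrated Squashing in Click-Through Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ranking rules a seller can use in a click-through auction when the click-through rates (CTRs) he announces must be calibrated. *Squashing*, which ranks ads by bid times a power of the CTR, is a standard way to raise revenue and is usually viewed as giving up calibration. We show that it need not. For any number of bidders with exchangeable CTRs and any positive integer $k$, squashing with exponent $1/k$ becomes exactly calibrated once all scores are multiplied by one suitable random factor. The factor changes neither the winner nor the price, and it is sampled without knowledge of any prior.

Our main theorem adds a converse. An anonymous deterministic ranking rule that can be calibrated under every exchangeable prior must, at almost every CTR vector, average the CTRs within groups and then take a $k$-th root.

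The case $k=2$ yields a simple prior-free scheme for any number $n$ of bidders in symmetric environments. For values with a positive Lipschitz density on $[0,1]$, it earns a fraction of Myerson's optimal revenue that is bounded below independently of $n$ and tends to one as competition thickens. With independent uniform values and CTRs, a constant number of extra bidders lets it match the optimal auction, whereas every public scheme needs $(1/8-o(1))n$ extra bidders.

## 1 Introduction

An advertising platform ranks ads by the product of a bid and an estimated click-through rate (CTR), and charges the winner per click. The platform produces the estimates itself, so it can use them to move prices. The best-known method is *squashing* [11]: replace each CTR $r_i$ by $r_i^\alpha$ for some $\alpha<1$. This brings a weak rival closer to the leader and raises the leader's price.

A natural safeguard is *calibration* [9]: among the occasions on which an advertiser is told that her CTR is $y$, her average CTR should be $y$. Bergemann et al. [3] introduced the problem of maximizing revenue under this constraint. They note that squashed CTRs violate it, and accordingly treat calibrated and uncalibrated designs as separate subjects. For known values and symmetric bidders, they show that calibrated signals can extract almost all of the surplus.

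Closest to our work is Chen et al. [5], who consider Bayesian bidders. They give an FPTAS for a constant number of bidders. For two symmetric bidders, they build a chain of signal pairs that usually has the revenue-optimal ratio. It is a $0.995(\underline f/\overline f)^2$-approximation for monotone hazard rate (MHR) values with density between $\underline f$ and $\overline f$. They leave open a simple scheme for three or more bidders, and a guarantee that does not assume convexity of the optimal ratio.

Behind both papers lies a more basic question. The auction depends on the signals only through their ratios. *Which ratios does calibration allow?* With two bidders there is one ratio, and the signal probabilities can be solved for link by link along a chain. With $n$ bidders there are $n-1$ ratios to maintain and still only one common scale to adjust, so one might expect no solutions beyond ordinary pooling. We find a discrete family of further solutions and prove that generically there are no others.

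### 1.1 Results

**The rules that calibration allows.** A *pool-and-squash* rule partitions the bidders, replaces each CTR by the average of its group, and takes $k$-th roots. Theorem 4.1 shows that, for every $n$, each anonymous rule of this form is implemented by an exactly calibrated scheme under every exchangeable prior. It also shows that every anonymous deterministic rule with this property is pool-and-squash at almost every CTR vector. The construction rests on a cyclic symmetry of exponents. The converse turns calibration into an identity between Laurent polynomials and applies unique factorization.

Other exponents become available for particular priors. For i.i.d. CTRs, Theorem 4.7 shows that all exponents in $(0,1)$ can be calibrated for all $n$ exactly when the logarithm of the CTR is infinitely divisible. This covers every Beta distribution.

**Revenue with any number of bidders.** Consider symmetric environments in which values have a positive Lipschitz density on $[0,1]$. Theorem 5.1 gives a prior-free scheme that earns at least
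$$\max\{1/(6\overline f),\ 1-C\Delta^3\}$$
times the optimal revenue of *any* mechanism. Here $C$ depends only on the value distribution, and $\Delta$ is small when many CTRs are near the largest. This answers the first open question of [5] for such densities.

For uniform values we obtain sharper statements.

- With i.i.d. uniform CTRs, $n+O(1)$ bidders suffice to match the optimal auction with $n$ bidders. Every public scheme needs $(9/8-o(1))n$ bidders (Corollary 5.2).
- With a per-click reserve of $1/2$, calibrated squashing earns $16/17$ of the optimal revenue for every $n$ and every exchangeable prior (Proposition 5.3).

Proposition 5.4 gives a two-bidder guarantee that needs no convexity.

**General environments.** Without symmetry, calibration can be costly. Theorem 3.1 shows that under any prior, a calibrated scheme recovers half the revenue of any rule that shrinks CTRs toward their means. The factor one half is tight.

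### 1.2 Additional Related Works

Squashing is due to Lahaie and Pennock [11]. It has been compared with reserve prices and with Myerson's ranking in [15, 17]. That a common factor cancels from the auction is used in [3, 5], and Xie [18] builds on it to analyze prediction errors. Chen et al. [5] observe that their chain is lossless when the ratio of the two CTRs is an integer power of the desired signal ratio. That observation is the two-bidder case of our construction.

Signaling in pay-per-impression auctions is studied in [2, 7], and under calibration by Du et al. [6]. There the signals change the bids. McMahan and Muralidharan [13] study calibration on the ads that the auction selects; see Remark 4.6.

Our construction has a familiar additive relative: the conditional mean of one of $k$ i.i.d. variables, given their sum, is their average. Akyol et al. [1] study when additive noise makes the conditional mean linear, and integer ratios and infinite divisibility play parallel roles there. An additive shift changes the outcome of a click-through auction, so we need a multiplicative identity.

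## 2 Preliminaries

We use the model of [5], but allow priors with infinite support. There are $n\ge2$ bidders. The seller observes a CTR vector $r\in(0,1]^n$ drawn from a prior $\lambda$. Bidder $i$ has a private value $v_i$ per click, and the values are independent of $r$. The environment is *symmetric* if $\lambda$ is exchangeable and the values are i.i.d.

**Calibrated Click-Through Auction.** Given $r$, a *signaling scheme* draws $s\in(0,1]^n$ independently of the values and sends $s_i$ to bidder $i$. The bidder $W$ with the largest score $v_is_i$ wins, with ties broken at random. She pays $\max_{j\ne W}v_js_j/s_W$ per click. The auction is truthful, so we identify bids with values. With a *per-click reserve* $p$, bidders with $v_i<p$ are removed and the winner pays at least $p$. There is no reserve unless we say so.

The scheme is *calibrated* if $\mathbb E[r_i\mid s_i]=s_i$ for all $i$. Equivalently,
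$$\mathbb E[(r_i-s_i)g(s_i)]=0\qquad\text{for all }i\text{ and all bounded measurable }g. \tag{1}$$
It is *public* if $\mathbb E[r_i\mid s]=s_i$ for all $i$, that is, if it stays calibrated when everyone sees all signals. Full disclosure and no disclosure are public.

**Ranking Rules.** A *ranking rule* is a measurable map $r\mapsto w(r)\in(0,\infty)^n$. It is *anonymous* if permuting $r$ permutes $w(r)$ in the same way. A scheme *implements* $w$ if $s=t\,w(r)$ almost surely for some random scalar $t>0$. Then, for every bid profile, the winner and the price are those obtained by using $w(r)$ as the signals. We call $w$ *calibratable under $\lambda$* if some calibrated scheme implements it. We write $R(r,w)$ for the expected revenue when the CTRs are $r$ and the signals are proportional to $w$.

**The Benchmark.** Let the values be i.i.d. with distribution $F$ and positive density $f$ on $[0,1]$. Put $\varphi(v)=v-(1-F(v))/f(v)$. By Myerson [14], no Bayesian incentive compatible and interim individually rational mechanism earns more than the expectation over $r$ of
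$$\mathrm{OPT}(r)=\mathbb E_v\big[\max\{0,\ \max_i r_i\varphi(v_i)\}\big].$$
The bound is attained when $\varphi$ is increasing. Also by [14], $R(r,w)=\mathbb E_v[r_W\varphi(v_W)]$.

## 3 Click-Through Auctions in General Environments

We begin with what can be done under an arbitrary prior. Let $\bar r_i=\mathbb E[r_i]$. A rule is a *shrinkage* if $w_i(r)$ always lies weakly between $r_i$ and $\bar r_i$. An example is squashing around the means, $w_i=\bar r_i^{\,1-\alpha}r_i^\alpha$ with $\alpha\in[0,1]$.

**Theorem 3.1.** *For every prior and every shrinkage $w$, there is a calibrated scheme that sends $s=w(r)$ on an event of probability $1/2$ independent of $r$. It earns at least half the revenue of $w$ for every value distribution. The revenue factor $1/2$ cannot be improved, even for squashing around the means with two bidders and i.i.d. values.*

As in the rounding argument of [5], we set aside some probability and use it to repair calibration.

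**Proof.** Toss a fair coin. On heads, send $w(r)$. On tails, treat each bidder separately as follows; we drop her index.

If her CTR is almost surely constant, send it. Otherwise let $D=\mathbb E(r-\bar r)^+=\mathbb E(\bar r-r)^+>0$, and define the measures
$$\zeta^+(dy)=\mathbb E[(r-w)^+;\,w\in dy],\qquad \zeta^-(dy)=\mathbb E[(w-r)^+;\,w\in dy].$$
Since $w$ is a shrinkage, $\zeta^+$ is carried by $\{y\ge\bar r\}$ and $\zeta^-$ by $\{y\le\bar r\}$. Each has mass at most $D$.

- If $r<\bar r$, draw the signal from $\zeta^+(dy)/\mathbb E[(y-r);\,r<\bar r]$.
- If $r>\bar r$, draw it from $\zeta^-(dy)/\mathbb E[(r-y);\,r>\bar r]$.

The denominators are at least $D$, so both measures have mass at most one. With the remaining probability, and when $r=\bar r$, send $r$.

The signed measure $\mathbb E[(r-s);\,s\in dy]$ equals $\zeta^+-\zeta^-$ given heads and $\zeta^--\zeta^+$ given tails. Hence (1) holds. Revenue on tails is nonnegative, which proves the guarantee.

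For tightness, let $r_2=1$ with probability $p$ and $r_2=p^2$ otherwise. Let $r_1$ be the constant $m=\mathbb E[r_2]$, and let the values be uniform on $[1-\eta,1]$. Every calibrated scheme has $s_1=m$ and is therefore public. Its revenue is $\mathbb E[\min(mv_1,s_2v_2)]\le m$.

Now squash around the means with exponent $\alpha>0$. For small $\eta$, bidder 2 wins exactly when $r_2=1$. The revenue is then at least
$$(1-\eta)\big(pm^\alpha+(1-p)m(p^2/m)^\alpha\big).$$
Letting $\eta\to0$ and then $\alpha\to0$ gives $p+(1-p)m$. As $p\to0$, this is $(2-o(1))m$. ∎

## 4 Click-Through Auctions in Symmetric Environments

Under symmetry, a whole family of rules can be calibrated with no loss. For a partition $P$ of the bidders, let $r_i^P$ be the average of $r$ over the block containing $i$. We say that $w$ is *pool-and-squash at $r$* if
$$w(r)\ \propto\ \big((r_1^P)^{1/k},\dots,(r_n^P)^{1/k}\big)$$
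for some partition $P$ and some integer $k\ge1$. Both may depend on $r$.

**Theorem 4.1.** *Let $n\ge2$ and let $w$ be an anonymous ranking rule.*

1. *If $w$ is pool-and-squash at every $r$, then one scheme, which depends on neither the prior nor the value distribution, implements $w$ and is calibrated under every exchangeable prior.*
2. *If $w$ is calibratable under every finitely supported exchangeable prior, then $w$ is pool-and-squash at every $r$ whose coordinates are algebraically independent over $\mathbb Q$. In particular, this holds at Lebesgue-almost every $r$.*

For rules that transform each CTR separately, there is no exceptional set.

**Corollary 4.2.** *Let $\psi:(0,1]\to(0,\infty)$ be continuous and strictly increasing. The rule $w_i=\psi(r_i)$ is calibratable under every exchangeable prior if and only if $\psi(x)=cx^{1/k}$ for some $c>0$ and some integer $k\ge1$.*

### 4.1 Key Primitive of the Construction: a Cyclic Identity

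**Lemma 4.3.** *Let $X$ take values in $(0,1]$, let $k\ge1$ be an integer, and put $U=X^{1/k}$. Let $Z_1,\dots,Z_{k-1}$ be independent of each other and of $X$, with*
$$\Pr(Z_m\in du)=\frac{u^m\Pr(U\in du)}{\mathbb E[U^m]}.$$
*Then $s=UZ_1\cdots Z_{k-1}$ satisfies $\mathbb E[X\mid s]=s$.*

**Proof.** Let $U_0,\dots,U_{k-1}$ be i.i.d. copies of $U$. Write $\Pi$ for their product and put $c=\prod_{m=1}^{k-1}\mathbb E[U^m]$. For bounded measurable $g$,
$$c\,\mathbb E[Xg(s)]=\mathbb E\big[g(\Pi)\,U_0^{k}\,U_1^{1}\,U_2^{2}\cdots U_{k-1}^{k-1}\big],$$
$$c\,\mathbb E[s\,g(s)]=\mathbb E\big[g(\Pi)\,U_0^{1}\,U_1^{2}\,U_2^{3}\cdots U_{k-1}^{k}\big].$$
Each monomial uses the exponents $1,\dots,k$ once. A cyclic relabeling of the $U_m$ takes one monomial to the other and fixes $\Pi$. So the two expectations agree. ∎

### 4.2 Construction of the Signaling Scheme

We apply the lemma to the empirical distribution of the CTRs in the current auction. This is why no prior is needed.

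> **Algorithm 1: Calibrated Squashing.** Input: $r$, a partition $P$, an integer $k\ge1$.
>
> 1. Set $u_i=(r_i^P)^{1/k}$ for every bidder $i$.
> 2. For $m=1,\dots,k-1$, independently draw a bidder $J_m$ with $\Pr(J_m=j)\propto u_j^m$.
> 3. Set $t=u_{J_1}\cdots u_{J_{k-1}}$ and send $s_i=t\,u_i$ to each bidder $i$.

Apart from the $n$ roots, this takes $O(nk)$ arithmetic operations.

**Lemma 4.4.** *For every $r$, $P$, $k$ and every bounded measurable $g$, Algorithm 1 satisfies*
$$\sum_i\mathbb E[(r_i-s_i)g(s_i)\mid r]=0.$$

**Proof.** Bidders in one block receive the same signal, so we may replace $r_i$ by $r_i^P$ in the sum. Now apply Lemma 4.3 to $X=r_I^P$, where $I$ is a uniformly random bidder. ∎

**Example 4.5.** Let $r$ be a random permutation of $(0.81,0.36,0.09)$, with no pooling and $k=2$. The table lists the signals.

| Common factor $t$ | Probability | CTR $0.81$ | CTR $0.36$ | CTR $0.09$ |
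|---|---|---|---|---|
| $0.9$ | $1/2$ | $0.81$ | $0.54$ | $0.27$ |
| $0.6$ | $1/3$ | $0.54$ | $0.36$ | $0.18$ |
| $0.3$ | $1/6$ | $0.27$ | $0.18$ | $0.09$ |

The CTRs are in ratio $9:4:1$, and the signals are always in ratio $3:2:1$. A bidder who sees $0.54$ has expected CTR $(0.81\cdot\frac13+0.36\cdot\frac12)/\frac56=0.54$.

**Remark 4.6.** The construction has three further consequences.

- Lemma 4.4 needs no symmetry. Under any prior, Algorithm 1 passes a calibration test that aggregates over advertisers, even if the test conditions on the auction.
- Clicks are observed only for displayed ads. Use no pooling and draw $J_m$ with probability proportional to $\pi_ju_j^m$, where $\pi_j$ is the probability that $j$ wins given $r$. Since $t$ does not affect the winner, Lemma 4.3 applies with $\Pr(I=j)=\pi_j$. In a symmetric environment, this variant satisfies $\mathbb E[r_i\mid s_i,\ i\text{ wins}]=s_i$ in place of (1).
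- Suppose all values equal a known $v$. Without pooling, the revenue is $v\,r_{(1)}(r_{(2)}/r_{(1)})^{1/k}$, where $r_{(j)}$ is the $j$-th largest CTR. Letting $k\to\infty$ recovers the full surplus extraction of [3] for equal values.

### 4.3 Proof of Theorem 4.1

**Proof of part 1.** Merging blocks with equal averages does not change $r^P$. So we may take $P$ to be the partition into level sets of $w(r)$. The integer $k$ is then determined by $r$ and $w(r)$, unless $P$ has a single block, in which case we take $k=1$. Run Algorithm 1 with this $P$ and $k$. Since $w$ is anonymous, the resulting scheme commutes with permutations of the bidders.

Under an exchangeable prior, $\mathbb E[(r_i-s_i)g(s_i)]$ is therefore the same for all $i$. These $n$ numbers sum to zero by Lemma 4.4, so each is zero. ∎

The same argument applies when $P$ is chosen at random, provided the choice commutes with permutations in distribution.

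**Proof of part 2.** Fix $r$ with algebraically independent coordinates. Let the prior be uniform over the permutations of $r$, and take a calibrated scheme that implements $w$.

Rescale $w$ so that the distinct entries of $w(r)$ are $1=u_1>u_2>\dots>u_d$. Let $n_j$ be the number of bidders with weight $u_j$, and let $h_j$ be their average CTR. The $h_j$ are averages over disjoint sets of coordinates, so they are algebraically independent. If $d=1$, we are done. Otherwise it suffices to find an integer $k\ge1$ with $h_j=h_1u_j^k$ for all $j$.

Let $\mu$ be the law of the common factor $t$, let $S$ be its support, and let $\mu_j$ be the law of $tu_j$. Calibrated signals lie in $[\min_i r_i,\max_i r_i]$. The largest signal is $t$, so $S$ lies in this interval too. Summing (1) over the bidders and using anonymity gives an identity of signed measures:
$$\sum_{j=1}^d n_j\,(h_j-y)\,\mu_j(dy)=0. \tag{2}$$

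**Step 1: The common factor takes finitely many values.** Let
$$H=\{h_1u_2^{e_2}\cdots u_d^{e_d}:\ e_2,\dots,e_d\in\mathbb Z_{\ge0}\}.$$
Only finitely many points of $H$ are at least $\min_i r_i$, so it suffices to show $S\subseteq H$.

Suppose not. Put $y^*=\sup(S\setminus H)$ and choose $y\in S\setminus H$ with $y>u_2y^*$. Since $y\ne h_1$, the first term of (2) is nonzero on every small neighborhood of $y$. Hence $y$ lies in the support of $\mu_j$ for some $j\ge2$, that is, $y/u_j\in S$. But $y/u_j>y^*$, so $y/u_j\in H$. Then $y\in H$, a contradiction.

**Step 2: Calibration as a polynomial identity.** Let $\Gamma$ be the multiplicative group generated by $u_2,\dots,u_d$. It is free abelian of some rank $\rho\le d-1$. Its group ring $\mathbb C[\Gamma]$ consists of the finite formal sums $\sum_\gamma c_\gamma[\gamma]$, with $[\gamma][\gamma']=[\gamma\gamma']$. This is a Laurent polynomial ring in $\rho$ variables. It has unique factorization, and its units are the nonzero monomials $c[\gamma]$.

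The linear map $\sigma$ defined by $\sigma[\gamma]=\gamma\,[\gamma]$ is a ring automorphism. Put
$$Q=\sum_{\gamma\in\Gamma}\mu(\{h_1\gamma\})[\gamma],\qquad A=\sum_j n_j\frac{h_j}{h_1}[u_j],\qquad B=\sum_j n_j[u_j].$$
By Step 1, $Q$ is a nonzero element of the ring. Evaluating (2) at each point $y=h_1\gamma$ gives
$$QA=\sigma(Q)\,\sigma(B). \tag{3}$$

The automorphism $\sigma$ permutes the irreducible elements, taken up to units. Fix one orbit of this action, and count with multiplicity the factors that each side of (3) has in it. The counts for $Q$ and $\sigma(Q)$ are equal, and so are those for $B$ and $\sigma(B)$. Hence $A$ and $B$ have equally many factors in every orbit. If $B=B_1\cdots B_L$ is a factorization into irreducibles, it follows that
$$A=c\,[\gamma]\prod_{\ell=1}^L\sigma^{k_\ell}(B_\ell) \tag{4}$$
for some unit $c[\gamma]$ and some integers $k_1,\dots,k_L$.

**Step 3: $B$ is irreducible.** The coefficients of $B$ are integers. A polynomial that is irreducible over $\overline{\mathbb Q}$ stays irreducible over $\mathbb C$, so we may take every $B_\ell$ to have algebraic coefficients.

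By (4), the ratios of the coefficients of $A$ then lie in the field $\overline{\mathbb Q}(\Gamma)$, whose transcendence degree is at most $\rho$. So this field contains the $d-1$ algebraically independent numbers $h_2/h_1,\dots,h_d/h_1$. Therefore $\rho=d-1$, and $u_2,\dots,u_d$ form a basis of $\Gamma$.

In the variables $X_j=[u_j]$ we have $B=n_1+n_2X_2+\dots+n_dX_d$, which is irreducible. Thus (4) reads $A=c[\gamma]\sigma^k(B)$ for a single integer $k$. Both $A$ and $\sigma^k(B)$ are supported on $\{u_1,\dots,u_d\}$, so $\gamma=1$. Comparing coefficients gives $c=1$ and $h_j=h_1u_j^k$.

**Step 4: The integer $k$ is positive.** Among the measures $\mu_j$, only $\mu_1$ has an atom at $\max S$, and only $\mu_d$ has one at $u_d\min S$. By (2),
$$h_d=u_d\min S<\max S=h_1.$$
Hence $u_d^k<1$, so $k\ge1$.

Finally, the vectors with algebraically dependent coordinates form a countable union of zero sets of nonzero polynomials. This is a null set. ∎

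**Proof of Corollary 4.2.** Sufficiency is part 1. For necessity, consider
$$\frac{\ln(\psi(x)/\psi(y))}{\ln(x/y)}$$
on the connected set $0<y<x\le1$. This function is continuous and positive. A strictly increasing $\psi$ pools no bidders with distinct CTRs. So by part 2, the function takes values in the closed set $\{0,1,\frac12,\frac13,\dots\}$ on a dense subset, and hence everywhere. It is therefore a constant $1/k$. ∎

### 4.4 All Exponents with Known Distributions

If the seller knows the prior, he may be able to use exponents other than $1/k$.

**Theorem 4.7.** *Let $G$ be a distribution on $(0,1]$ and let $X\sim G$. The following are equivalent.*

1. *$-\ln X$ is infinitely divisible.*
2. *For all $\alpha\in(0,1)$ and all $n$, the rule $w_i=r_i^\alpha$ is calibratable under every prior whose marginals all equal $G$.*
3. *For all $\alpha\in(0,1)$ and all $n$, this rule is calibratable under the product prior $G^n$.*

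The proof is in Appendix A. Every Beta distribution satisfies the first condition. For uniform CTRs, the common factor can be drawn independently of $r$ from $\mathrm{Beta}(1/\alpha+1,\ 1/\alpha-1)$.

## 5 Revenue in Symmetric Environments

The *plain square-root scheme* is Algorithm 1 with $k=2$ and no pooling. The *guarded* scheme differs only when $r_{(2)}<r_{(1)}/4$. It then first pools the two bidders with the largest CTRs, breaking ties at random. Both schemes are prior-free and are calibrated under every exchangeable prior.

We measure the thinness of competition by
$$\Delta(r)=\min_{1\le j\le n}\Big(\frac1j+1-\frac{r_{(j)}}{r_{(1)}}\Big)\in(0,1].$$

**Theorem 5.1.** *Let the values be i.i.d. on $[0,1]$ with a Lipschitz density satisfying $0<\underline f\le f\le\overline f$. There is a constant $C$, depending only on $f$, such that for every $n$ and every $r$:*

1. *both schemes earn at least $(1-C\Delta(r)^3)\,\mathrm{OPT}(r)$;*
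2. *the guarded scheme earns at least $\mathrm{OPT}(r)/(6\overline f)$.*

No regularity or hazard rate condition is needed. The exponent $1/2$ works for all these densities because $\varphi(v)$ and $v^2$ agree to first order at $v=1$. Ranking by $v_i\sqrt{r_i}$ is ranking by $r_iv_i^2$, so it nearly agrees with Myerson's ranking among the serious contenders.

In the spirit of Bulow and Klemperer [4], we can express the loss as a number of bidders.

**Corollary 5.2.** *Let all values and CTRs be independent and uniform on $[0,1]$. There is a constant $b$ such that, for every $n$, either square-root scheme with $n+b$ bidders earns at least as much as the optimal auction with $n$ bidders. A public scheme needs at least $(9/8-o(1))n$ bidders to do so.*

The proof is in Appendix B.

### 5.1 Proof of Theorem 5.1

**Proof of part 1.** Whenever the guarded scheme pools, $\Delta>3/4$, and the claim is trivial for $C\ge3$. So consider the plain scheme. By scaling, assume $r_{(1)}=1$. Put
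$$a_i=r_i\varphi(v_i),\qquad D_i=1-r_iv_i^2,\qquad e_i=1-v_i,\qquad d_i=1-r_i.$$
The winner $W$ minimizes $D_i$. Let $D^*$ be the second smallest $D_i$. We must bound the expectation of the loss
$$\mathcal L=\max\{0,\max_j a_j\}-a_W.$$

Let $\beta=1+\mathrm{Lip}(f)/(2\underline f)$. Since $|1-F(v)-f(v)(1-v)|\le\mathrm{Lip}(f)(1-v)^2/2$, we have $|\varphi(v)-v^2|\le\beta(1-v)^2$. Together with $a_i\le r_iv_i\le\sqrt{1-D_i}$, this gives the first two of the following bounds. The last two follow from the definitions.
$$|a_i-(1-D_i)|\le\beta e_i^2,\qquad a_i\le1-D_i/2,\qquad e_i\le D_i,\qquad d_i+r_ie_i\le D_i. \tag{5}$$
In particular, $0\le\mathcal L\le1+\beta$.

**Step 1: A loss requires a near tie.** Let $\delta=1/(32\beta)$, and suppose that $D^*\le\delta$ and $\mathcal L>0$. By (5), $a_W\ge1-2D_W>0$, so $\mathcal L=a_j-a_W$ for some $j\ne W$. From $1-D_j/2\ge a_j>1-2D_W$ we get $D_j\le4\delta$.

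Let $i$ be whichever of $W$ and $j$ has the larger $e_i$. Then $e_i\le D_i\le4\delta$ and $r_i\ge1/2$. By (5),
$$0<\mathcal L\le2\beta e_i^2-(D_j-D_W).$$
Let $Z_i=\min_{\ell\ne i}D_\ell$. If $i=W$ then $D_W\le Z_i\le D_j$, and if $i=j$ then $Z_i=D_W$. In both cases,
$$|D_i-Z_i|\le D_j-D_W\le2\beta e_i^2\le e_i/4.$$
Hence $e_i/2\le D_i-d_i\le Z_i-d_i+e_i/4$. Writing $y_i=(Z_i-d_i)^+$, we obtain $e_i\le4y_i$. We have shown that
$$\mathcal L\cdot\mathbf 1\{D^*\le\delta\}\ \le\ \sum_i32\beta y_i^2\cdot\mathbf 1\{|D_i-Z_i|\le32\beta y_i^2,\ D_i\le\tfrac12\}. \tag{6}$$

**Step 2: Near ties are rare.** The variable $D_i$ is independent of $Z_i$, and hence of $y_i$. On $[0,\frac12]$ its density is at most $\overline f/(2r_iv_i)\le\overline f$, because $r_iv_i\ge1-D_i\ge\frac12$ there. So the right side of (6) has expectation at most $2048\beta^2\overline f\sum_i\mathbb E[y_i^4]$.

Define $\Lambda(x)=\sum_i(x-d_i)^+$. Since $Z_i\le D^*$, we have $\sum_iy_i^4\le(D^*)^3\Lambda(D^*)$. When $D^*>\delta$, we use $\mathcal L\le(1+\beta)(D^*/\delta)^3$. Altogether, for a constant $C_1$ depending only on $f$,
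$$\mathbb E[\mathcal L]\le C_1\,\mathbb E\big[(D^*)^3(1+\Lambda(D^*))\big]. \tag{7}$$

**Step 3: The runner-up is close to the top.** For $x\in[0,1]$,
$$\Pr(D_i\le x)\ \ge\ \underline f\Big(1-\sqrt{(1-x)/r_i}\Big)^+\ \ge\ \tfrac12\underline f\,(x-d_i)^+.$$
Let $N$ count the bidders with $D_i\le x$. By independence,
$$\Pr(D^*>x)=\Pr(N\le1)\le2\,\mathbb E[2^{-N}]\le2e^{-\mathbb E[N]/2}\le2e^{-\underline f\Lambda(x)/4}.$$
The function $\Lambda$ is continuous and strictly increasing on $[0,1]$, with $\Lambda(0)=0$. So $\Pr(\Lambda(D^*)>z)\le2e^{-\underline fz/4}$ for all $z\ge0$. Each moment of $\Lambda(D^*)$ is therefore bounded in terms of $\underline f$ alone.

If $j$ attains the minimum in the definition of $\Delta$, then each of the top $j$ bidders contributes at least $1/j$ to $\Lambda(\Delta)$. Thus $\Lambda(\Delta)\ge1$. By convexity, $\Lambda(x)\ge x/\Delta$ for $x\ge\Delta$, and so $D^*\le\Delta\max\{1,\Lambda(D^*)\}$.

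Now (7) gives $\mathbb E[\mathcal L]\le C_2\Delta^3$, with $C_2$ depending only on $f$. Finally, offering the price $1/2$ to the top bidder shows that $\mathrm{OPT}(r)\ge\underline f/4$. ∎

**Proof of part 2.** Label the bidders so that $r_1\ge r_2\ge\cdots$. Let $r'$ be the CTR vector after any pooling, and put $w_i=\sqrt{r_i'}$. Pooled bidders have equal weights and i.i.d. values, so $R(r,w)=R(r',w)$.

Let $X_{(1)}\ge X_{(2)}$ be the two largest scores $w_iv_i$. Both are nondecreasing functions of the independent values, so they are positively correlated [10]. Since $w_W\ge X_{(1)}$,
$$R(r',w)=\mathbb E[w_WX_{(2)}]\ \ge\ \mathbb E[X_{(1)}]\,\mathbb E[X_{(2)}]\ \ge\ \mathbb E[X_{(1)}]\cdot\frac{w_2}{3\overline f}.$$
The last step uses $\mathbb E[\min(v_1,v_2)]=\int_0^1(1-F)^2\ge1/(3\overline f)$.

Without pooling, $w_1\le2w_2$. With pooling, $w_1=w_2$ and $r_i\le2r_i'$ for all $i$. In both cases $r_iv_i\le2w_2X_{(1)}$ for all $i$. Hence $\mathrm{OPT}(r)\le2w_2\,\mathbb E[X_{(1)}]$. ∎

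### 5.2 Sharper Guarantees in Special Cases

Chen et al. [5] also consider a per-click reserve. The common factor cancels from that auction too.

**Proposition 5.3.** *For uniform values on $[0,1]$ and per-click reserve $1/2$, the plain square-root scheme earns at least $\frac{16}{17}\mathrm{OPT}(r)$ for every $n$ and every $r$.*

**Proof.** Here $\varphi(v)=2v-1$. If nobody meets the reserve, all virtual values are negative and nothing is lost. Otherwise, as in Ronen's lookahead argument [16], condition on the winner $W$ and on the other values. These determine her price $u\in[\frac12,1)$. Her value is then uniform on $[u,1]$, and the revenue is $r_Wu$.

Any other bidder $j$ either has $\varphi(v_j)<0$ or meets the reserve. In the second case, $r_j\varphi(v_j)\le r_jv_j^2\le r_Wu^2$. So the conditional expected loss in virtual value is at most
$$\frac{r_W}{1-u}\int_u^1\big(u^2-(2v-1)\big)^+dv=\frac{r_W(1-u)^3}{4}\le\frac{r_Wu}{16}.$$
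Thus $\mathrm{OPT}(r)$ exceeds the revenue by at most a sixteenth of the revenue. ∎

The loss can also vanish. If the density is proportional to $v^{-2}$ on $[a,1]$ with $0<a<1$, then $\varphi(v)=v^2$. The plain scheme with reserve $a$ is then exactly Myerson's auction, for every $n$ and every $r$.

We end with two bidders and no reserve. Scale their CTRs to $(1,l)$ with $l<1$. The *optimal signal ratio* is the $x$ maximizing $R((1,l),(1,x))$, with calibration ignored. For the MHR distributions of [5], it is shown there that $l<x\le1$. If $x=1$, pooling the two bidders attains it.

**Proposition 5.4.** *Let the two values be i.i.d. and atomless, and suppose the optimal signal ratio $x$ lies in $[l,1)$. Algorithm 1 with no pooling and $k=\lfloor\ln l/\ln x\rfloor$ earns at least $x^{1/k}$ times the best uncalibrated click-through revenue. For uniform values on $[0,1]$, a suitable $k$ earns at least $0.998$ times that revenue.*

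**Proof.** The algorithm uses the ratio $x'=l^{1/k}$. It satisfies $l\le x'\le x$ and $x'/x\ge x^{1/k}$. Fix the values and lower the ratio from $x$ to $x'$.

- If bidder 1 was winning, she still wins, and her payment is multiplied by $x'/x$.
- If bidder 2 wins under both ratios, she pays more.
- If the winner changes from 2 to 1, the new revenue is $x'v_2\ge lv_2$. This is at least the old revenue.

This proves the first claim.

For uniform values, [5] computes $x=(3+l)/4$, and the revenue at a ratio $x'\le1$ is $(2xx'-x'^2)/3$. This is a fraction $1-(1-x'/x)^2$ of the maximum. By the AM–GM inequality, $\ln l/\ln x\ge4$. Let $k$ be the integer nearest to $\ln l/\ln x$. Then
$$|\ln(x'/x)|\le\frac{|\ln x|}{2k}\le\frac{\ln(4/3)}8<0.036,$$
and $(e^{0.036}-1)^2<0.002$. ∎

## 6 Conclusions and Open Problems

In symmetric environments, calibration does not stop a seller from squashing with exponent $1/k$. Up to a null set, pooling followed by such squashing is all that an anonymous deterministic rule can do under every exchangeable prior. Square roots alone bring the calibrated auction close to Myerson's in thick markets with positive Lipschitz value densities.

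Our classification does not identify the optimal scheme for a given prior, which may randomize among rules that are not calibratable on their own. We also leave open the exact worst-case cost of calibration for MHR or regular values with many bidders. The constant in part 2 of Theorem 5.1 is unlikely to be tight.

## A Missing Proofs in Section 4

We use the following facts from [8, Chapter XIII].

- A function on $(0,\infty)$ is completely monotone exactly when it is the Laplace transform of a positive measure on $[0,\infty)$. That measure is determined by the transform on any half-line.
- Finite pointwise limits of completely monotone functions are completely monotone.
- A law on $[0,\infty)$ with Laplace transform $L$ is infinitely divisible exactly when $-L'/L$ is completely monotone. Equivalently,
$$-\ln L(z)=bz+\int_0^\infty(1-e^{-zx})\,\nu(dx)$$
for some $b\ge0$ and some positive measure $\nu$ on $(0,\infty)$ with $\int\min(1,x)\,\nu(dx)<\infty$.

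**Proof of Theorem 4.7.** Let $L(z)=\mathbb E[X^z]$, the Laplace transform of $-\ln X$. For $T\in[0,1]$ independent of $X$, put $\tau(z)=\mathbb E[T^z]$, with $\tau(0)=1$. Polynomials are dense in $C[0,1]$. So $s=TX^\alpha$ satisfies $\mathbb E[X\mid s]=s$ provided
$$\tau(z)\,L(\alpha z+1)=\tau(z+1)\,L(\alpha z+\alpha)\qquad\text{for all }z\ge0. \tag{8}$$

*(1) implies (2).* Take $b$ and $\nu$ as above, and define
$$\Theta(z)=b(1-\alpha)z+\int_0^\infty(1-e^{-\alpha zx})\,\frac{e^{-\alpha x}-e^{-x}}{1-e^{-\alpha x}}\,\nu(dx).$$
The fraction lies in $[0,1/\alpha-1]$. Hence $e^{-\Theta(z)}=\mathbb E[T^z]$ for some random $T\in(0,1]$. Moreover,
$$\Theta(z+1)-\Theta(z)=b(1-\alpha)+\int_0^\infty e^{-\alpha zx}(e^{-\alpha x}-e^{-x})\,\nu(dx)=\ln\frac{L(\alpha z+\alpha)}{L(\alpha z+1)}.$$
This is (8). Draw $T$ independently of $r$ and send $s_i=Tr_i^\alpha$. The calibration of bidder $i$ depends only on her marginal, so the scheme is calibrated.

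*(2) implies (3).* This is immediate.

*(3) implies (1).* Rescale so that the essential supremum of $X$ is $1$. This affects neither condition. Fix $\alpha$, and for each $n$ take a calibrated scheme $s_i=t_nr_i^\alpha$ under $G^n$.

We have $t_n\le1/\max_i r_i^\alpha$, and this bound tends to $1$ in probability. So along a subsequence, $t_n$ converges in law to some $T\in[0,1]$. Averaging (1) over the bidders with $g(y)=y^z$ gives
$$\mathbb E\Big[t_n^z\cdot\frac1n\sum_i r_i^{\alpha z+1}\Big]=\mathbb E\Big[t_n^{z+1}\cdot\frac1n\sum_i r_i^{\alpha z+\alpha}\Big].$$
Both integrands lie in $[0,1]$. By the law of large numbers and Slutsky's theorem, $T$ satisfies (8). Therefore, for $z>0$,
$$\frac{\mathbb E[T^z(1-T)]}{1-\alpha}=\tau(z)\cdot\frac{L(\alpha z+\alpha)-L(\alpha z+1)}{(1-\alpha)\,L(\alpha z+\alpha)}.$$
The left side is completely monotone in $z$.

Now let $\alpha\uparrow1$. By (8), $\mathbb E[T]=L(1)/L(\alpha)\to1$, so $\tau(z)\to1$. The right side thus tends to $-L'(z+1)/L(z+1)$, which must be completely monotone. Hence there is a positive measure $\eta$ with
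$$-L'(z)=L(z)\int e^{-zx}\,\eta(dx)\qquad\text{for }z>1.$$
Let $\mathsf P$ be the law of $-\ln X$. By uniqueness of Laplace transforms, $x\,\mathsf P(dx)=(\mathsf P*\eta)(dx)$. So the last display holds for all $z>0$. Then $-L'/L$ is completely monotone, and $\mathsf P$ is infinitely divisible. ∎

## B Missing Proofs in Section 5

**Proof of Corollary 5.2.** Let $M_n$ be the optimal revenue with $n$ bidders. For $y\in[0,1]$, let
$$h(y)=\Pr\big(r_i(2v_i-1)>1-y\big)=\tfrac12\big(y+(1-y)\ln(1-y)\big)=\sum_{m\ge2}\frac{y^m}{2m(m-1)}.$$
Then $y^2/4\le h(y)\le y^2/2$, and $h(y)\sim y^2/4$ as $y\to0$. Since $1-M_n=\int_0^1(1-h(y))^n\,dy$, dominated convergence gives
$$\sqrt n\,(1-M_n)\to\sqrt\pi. \tag{9}$$
Also,
$$M_{n+1}-M_n=\int_0^1h(1-h)^n\,dy\ \ge\ \int_0^{1/\sqrt n}\frac{y^2}4\Big(1-\frac1{2n}\Big)^ndy\ \ge\ \frac{n^{-3/2}}{24}. \tag{10}$$

*The square-root schemes.* Take $j=\lceil\sqrt n\rceil$. Then $\Delta\le1/j+(1-r_{(j)})$, and
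$$\mathbb E[(1-r_{(j)})^3]=\frac{j(j+1)(j+2)}{(n+1)(n+2)(n+3)}=O(n^{-3/2}).$$
By Theorem 5.1, either scheme earns at least $M_n-C'n^{-3/2}$ for an absolute constant $C'$. By (10), $M_{n+b}-M_n\ge b(n+b)^{-3/2}/24$. So any integer $b\ge24C'$ suffices.

*Public schemes.* Take any sequence of public schemes, one for each $n$. Since $\mathbb E[r_i\mid s]=s_i$, the revenue is $\mathbb E[X_{(2)}]$, where $X_{(2)}$ is the second largest $s_iv_i$.

Fix $z>0$, let $n$ be large, and put $y=z/\sqrt n$. Given $s$, the events $\{s_iv_i>1-y\}$ are independent. Their probabilities are $p_i=(s_i-1+y)^+/s_i\le y$. By Jensen's inequality,
$$\theta:=\sum_ip_i\ \le\ \frac1{1-y}\,\mathbb E\Big[\sum_i(r_i-1+y)^+\ \Big|\ s\Big].$$
The inner sum has mean $z^2/2$ and variance at most $ny^3/3\to0$. So the right side tends to $z^2/2$ in probability.

Le Cam's inequality [12] says that the number of these events that occur is within total variation distance $\sum_ip_i^2\le y\theta$ of a Poisson variable with mean $\theta$. Since $e^{-\theta}(1+\theta)$ is decreasing,
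$$\liminf_n\ \Pr\big(X_{(2)}\le1-z/\sqrt n\big)\ \ge\ e^{-z^2/2}(1+z^2/2).$$
Integrating over $z$ and applying Fatou's lemma,
$$\liminf_n\ \sqrt n\,\big(1-\mathbb E[X_{(2)}]\big)\ \ge\ \int_0^\infty e^{-z^2/2}(1+z^2/2)\,dz=\sqrt{9\pi/8}.$$
If a public scheme with $N$ bidders earns at least $M_n$, then $M_N\ge M_n$, so $N\ge n$. Comparing the last display with (9) then gives $N\ge(9/8-o(1))n$. ∎
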